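\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\jj}{{\rm j}}
\newcommand{\E}{{\rm E}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\w}{{\mathbf w}}
\newcommand{\uu}{{\mathbf u}}
\newcommand{\F}{{\mathbf F}}

\begin{document}
\title{A Sparse Array Approaching the Counting Bound for Line Spectrum Estimation with Random Amplitudes at Polynomial SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimating $K$ sinusoids from $T$ snapshots takes at least $K(1+1/(2T))$ sensors, since there are $K(2T+1)$ real unknowns. In this paper, a sparse array is shown to approach this bound stably and in polynomial time, while keeping the resolution of a much longer aperture $N$ up to a logarithmic factor. For fixed $T$ and $\epsilon$, large $N$ and known $K\geq\log^3N$, we place at most $(1+\epsilon)K(1+1/(2T))$ sensors at randomized real positions in $[0,N]$. The frequencies may be any fixed set separated by $C\log N$ DFT bins. The amplitude vectors have polynomial dynamic range and independent uniformly distributed directions. If the noise is below $N^{-C}$ and independent of the array, then with probability $1-o(1)$ all parameters are recovered with polynomial noise amplification. The key step resolves the aliases of a coarse uniform array with $O(\epsilon K)$ extra sensors, by lattice decoding in dimension $O(\log N)$. Without randomness in the amplitudes, $(3+\epsilon)K$ sensors suffice. Finally, polynomial SNR is shown to be necessary for any array of $O(K)$ sensors when $K\leq N^{1-\Omega(1)}$.
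\end{abstract}
{\bf keywords}: Line spectrum, multiple measurement vectors, sparse array, sample complexity, lattice decoding, Newton refinement

\section{Introduction}
An array that estimates the frequencies of $K$ sinusoids uses two resources. Its aperture $N$ sets the resolution, whose unit is the discrete Fourier transform (DFT) bin $2\pi/N$. Its number of sensors $M$ sets the amount of data. With $T$ snapshots there are $2MT$ real observations and $K(2T+1)$ real unknowns, which gives the \emph{counting bound} \cite{YangXie}
\begin{align}\label{count}
M\geq K\left(1+\frac1{2T}\right).
\end{align}
Zhu, Han, Blum and Xu \cite{Zhu} use (\ref{count}) as the benchmark for multi-snapshot Newtonized orthogonal matching pursuit (MNOMP), and point out that their model extends to compressed observations.

The compressed scenario $M\ll N$ is where (\ref{count}) is hard to reach. If the sensors are consecutive, frequencies that the full aperture would resolve can crowd into a band of width $\ll K/M$, and noise is amplified exponentially in $K$ \cite{Moitra}. If they are spread uniformly, the frequencies alias. If they are chosen at random, the known guarantees exceed (\ref{count}) by logarithmic factors. We ask whether one array and one efficient algorithm can give stability, the resolution of a long aperture, and the sensor count (\ref{count}).

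\subsection{Related work}
Without noise, generic identifiability up to the counting bound goes back to Wax and Ziskind \cite{Wax}, and forward-backward smoothing resolves $K$ coherent sources with about $3K/2$ consecutive sensors \cite{Pillai}. The stability of such subspace methods on consecutive sensors is studied in \cite{Moitra,HuangLiu}. Greedy detection with local refinement is developed in \cite{NOMP,Zhu,Han,Jiang}.

For random subsets of a uniform array, atomic norm minimization is guaranteed to succeed with $O(K\log K\log N)$ samples when $T=1$ \cite{Tang}. With uniformly distributed amplitude directions, $O(K\log K\,(1+T^{-1}\log N))$ sensors suffice \cite{YangTang}. Recent Hankel methods are also optimal in $K$ only up to logarithmic factors \cite{Wu}. For real sampling positions, which is our model, Price and Song \cite{PriceSong} need $K$ times three logarithmic factors under a logarithmic separation. Their method tolerates far more noise than ours. Linear sample counts are known for random supports on the DFT grid \cite{Pawar}. Optimal constants are known for finite dictionaries with spatially coupled measurement matrices \cite{DJM}. We know of no earlier stable polynomial-time method with $O(K)$ point samples for worst-case frequencies off the grid.

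Several of our tools are borrowed. Random dilation, flat-top filters and median voting come from sparse Fourier transforms \cite{HIKP,PriceSong}. Removing aliases by a shifted copy of a coarse array is standard; see, e.g., \cite{Cuyt}. Our two tests are regularized forms of the Capon \cite{Capon} and APES \cite{LiStoica} filters, and the leave-one-out residual is that of \cite{NOMP,Zhu}. Lattice decoding of integer unknowns from few accurate measurements is used in \cite{Gamarnik}.

\subsection{Contributions}
All positive results below concern fixed $T$, large $N$, known $K\geq\log^3N$, and a randomized nonadaptive array with real positions. They require a separation of $C\log N$ bins, polynomial dynamic range, and noise below $N^{-C}$ that is independent of the array.
\begin{itemize}
\item For every fixed frequency set, and amplitude vectors with independent uniform directions, $(1+\epsilon)K(1+1/(2T))$ sensors suffice for stable recovery in polynomial time, with probability $1-o(1)$ (Theorem \ref{main}). For one snapshot this is $(3/2+\epsilon)K$.
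\item A shifted copy of the array costs a number of sensors comparable to $K$. We show that $O(\epsilon K)$ sensors, displaced by a tiny amount, determine almost all aliases. Their outputs are nearly linear in the integer alias indices, and the integer problem splits into blocks of dimension $O(\log N)$.
\item For deterministic amplitudes, the same guarantee holds with $(3+\epsilon)K$ sensors (Theorem \ref{det}).
\item The constant $1+1/(2T)$ cannot be lowered. When $K\leq N^{1-\Omega(1)}$, polynomial SNR is necessary for every array of $O(K)$ sensors (Theorem \ref{lower}).
\end{itemize}

\emph{Outline:} Section II gives the model and Section III the array and the algorithm. Section IV analyzes detection. Section V analyzes the refinements and proves the main theorems. Section VI concludes, and the lower bounds are in the Appendix.

\emph{Notation:} Norms are Euclidean, logarithms are natural, and $|\cdot|_{\mathbb T}$ is the distance to $2\pi\mathbb Z$. A \emph{filter} of degree $D$ is $f(\nu)=\sum_{i=0}^Df_ie^{\jj i\nu}$, and $\|f\|$ is the norm of its coefficients. We write $(f\star\y)_s=\sum_if_i\y_{s+i}$, and $(\w\star\y)_s=\sum_i\w_i^{\rm T}\y_{s+i}$ for a vector filter $\w$. To \emph{apply} $f$ is to take $(f\star\y)_0$. This turns the sequence $\sum_k\x_ke^{\jj s\nu_k}$ into $\sum_kf(\nu_k)\x_k$.

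\section{Problem Setup}
A sensor at position $\xi_i\in[0,N]$ records the $T$ snapshots
\begin{align}
\y(\xi_i)=\sum_{k=1}^K\x_ke^{\jj\omega_k\xi_i}+\z_i\in\mathbb C^T,\qquad i=1,\dots,M,
\end{align}
where $\omega_k\in[0,2\pi)$. Write $\x_k=c_k\bm\phi_k$ with $c_k=\|\x_k\|$, and let $\bm\theta\in\mathbb R^{K(2T+1)}$ collect the frequencies and amplitudes. The signal and the noise are jointly independent of the random choices made by the array and the algorithm. For a fixed $b\geq1$ and a constant $C$, the assumptions are:
\begin{itemize}
\item[(A1)] $K\geq\log^3N$ is known, and the fixed frequencies satisfy $|\omega_k-\omega_l|\geq2\pi C\log N/N$ for $k\neq l$.
\item[(A2)] The $c_k$ are fixed numbers in $[N^{-b},N^b]$.
\item[(A3)] Every noise entry has modulus at most $\sigma\leq N^{-C}$.
\item[(A4)] The $\bm\phi_k$ are independent and uniform on the unit sphere of $\mathbb C^T$.
\end{itemize}
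For $T=1$, (A4) means independent uniform phases. Independent standard complex Gaussian amplitudes are covered by conditioning on their norms. White Gaussian noise of standard deviation $\sigma/\log N$ satisfies (A3) with probability $1-o(1)$.

Fix $0<\epsilon\leq1/10$. Let $P$ be a large constant, chosen last, and put
\begin{align}\label{par}
\eta=N^{-P},\quad\lambda=P\log N,\quad q=\left\lfloor\frac{\epsilon K}{1000\lambda}\right\rfloor,\quad\ell=\frac Kq,\quad h=\frac\pi{32q},\quad\delta=\frac{40\pi\ell}N .
\end{align}
Throughout, $N$ is large in terms of $T,b,\epsilon,P$. Then $1000\lambda/\epsilon\leq\ell\leq2000\lambda/\epsilon$. We take $C\geq40000P/\epsilon$, so the frequencies are $\delta$-separated and $\sigma\leq\eta$.

We write $u\lesssim v$, or $u=O^*(v)$, if $\|u\|\leq N^\kappa v$ for an exponent $\kappa$ that \emph{depends only on $b$}. Thus $e^{\ell^{0.99}}\lesssim1$, while $O^*(\eta^\alpha)$ with fixed $\alpha>0$ is below any prescribed power of $1/N$ once $P$ is large. Filters of degree at most $N$ satisfy $\|f\|\leq\sup|f|\lesssim\|f\|$ and $\sup|f'|\lesssim\|f\|$.

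\section{Array and Algorithm}
The algorithm detects most sinusoids with one coarse uniform array. It then corrects its errors with a few short arrays and finishes with Newton steps. The following standard filter is used throughout.

\begin{lemma}\label{loc}
For any $\nu_0$ and $0<a\leq\pi/4$ there is a filter $p$ of degree at most $60\lambda/a$ such that $|p|\leq1$ everywhere, $|p(\nu)|\geq1/2$ for $|\nu-\nu_0|_{\mathbb T}\leq a$, and $|p(\nu)|\leq\eta$ for $|\nu-\nu_0|_{\mathbb T}\geq2a$.
\end{lemma}
\begin{proof}
Let $n=\lceil4\pi/a\rceil$ and $r=\lceil\lambda\rceil+2$. The kernel $[\sin(n\nu/2)/(n\sin(\nu/2))]^{2r}$ is a nonnegative trigonometric polynomial of degree $r(n-1)$ with value $1$ at $0$. Hence its integral is at least $\pi/(rn)$. It is at most $(a/(4|\nu|))^{2r}$ on $[-\pi,\pi]$, so the fraction of its integral outside $[-a/2,a/2]$ is at most $5\cdot4^{-r}\leq\eta$. Normalize it, convolve it with the indicator of $|\nu-\nu_0|_{\mathbb T}\leq3a/2$, and multiply by $e^{\jj r(n-1)\nu}$.
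\end{proof}

\subsection{The array}
Let $L_1=\lceil K/(2T)+2\epsilon K\rceil$, $L_2=\lceil(1+2\epsilon)K\rceil+1$, $m=L_1+L_2+1$ and $\tau=\eta^{1/4}$. Draw $d$ uniformly from $[N/(10K),N/(5K)]$. The \emph{main comb} and its slightly displaced \emph{tail} record
\begin{align}
\y_s=\y(ds),\quad0\leq s<m,\qquad\qquad\y'_s=\y(d(m+s)+\tau),\quad0\leq s\leq3\epsilon K.
\end{align}
A \emph{refinement group} with parameters $(S,J)$ consists of $J$ combs. With $L=\lceil S\log^{0.01}N\rceil$, each comb has an independent spacing $d'$, uniform on $[N/(10L),N/(5L)]$. Its sensors are at $d's+e$ for $0\leq s\leq2L$ and $e\in\{0,1/2\}$. We use two groups,
\begin{align}
(S_1,J_1)=\left(K/\log^{0.09}N,\ \lceil5\log\log N\rceil\right),\qquad(S_2,J_2)=\left(K/\log^2N,\ \lceil3\log N\rceil\right).
\end{align}
They contain $o(K)$ sensors. All positions lie in $[0,N]$, and
\begin{align}\label{size}
M\leq K\left(1+\frac1{2T}\right)+8\epsilon K.
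\end{align}

\subsection{Detection}
The main comb sees the \emph{nodes} $\nu_k=d\omega_k\bmod2\pi$. Its forward-backward data are
\begin{align}
\tilde\y_s=\begin{bmatrix}\y_s\\ \overline{\y_{m-1-s}}\end{bmatrix}=\sum_kc_k\uu_ke^{\jj s\nu_k}+O^*(\eta),\qquad\uu_k=\begin{bmatrix}\bm\phi_k\\ \overline{\bm\phi_k}\,e^{-\jj(m-1)\nu_k}\end{bmatrix}\in\mathbb C^{2T}.
\end{align}
Draw $\vartheta$ uniformly from $[0,2\pi)$. Each of the $32q$ centers $\nu_0=\vartheta+2hi$ defines a \emph{window}, with nested arcs $W_r=[\nu_0-rh,\nu_0+rh)$ for $1\leq r\leq32$. The \emph{cores} $W_1$ tile the circle. Let $p_r$ be the filter of Lemma \ref{loc} with $a=rh$. Its degree is at most $\epsilon K$. Within a window we regard nodes as real numbers in $W_{32}$, and define the integer \emph{alias index} $n_k$ by $d\omega_k=\nu_k+2\pi n_k$. Each window is processed in three steps.

\emph{Nodes:} Accept $\nu\in W_{12}\cap\eta\mathbb Z$ if
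\begin{align}\label{capon}
\min_{\deg\w\leq L_1}\ \eta^2\|\w\|^2+\sum_{s=0}^{L_2}\left|(\w\star\tilde\y)_s-e^{\jj s\nu}\right|^2\leq\eta .
\end{align}
Let $\{\hat\nu_k\}$ be a maximal $\eta^{1/4}$-separated set of accepted points. Abandon the window if this set has more than $\ell$ elements.

\emph{Amplitudes:} Choose the $\hat\x_k$ to minimize
\begin{align}\label{amp}
\eta\sum_k\|\hat\x_k\|^2+\sum_{s=0}^{L_2}\Big\|(p_5\star\y)_s-\sum_kp_5(\hat\nu_k)\hat\x_ke^{\jj s\hat\nu_k}\Big\|^2 .
\end{align}

\emph{Aliases:} For vectors $\z$ indexed by the $\hat\nu_k\in W_{4.5}$, define
\begin{align}\label{Fhat}
\hat\F(\z)_s=\sum_kz_kp_2(\hat\nu_k)\hat\x_ke^{\jj(m+s)\hat\nu_k},\qquad
{\mathbf v}=\frac d{2\pi\jj\tau}\Big[p_2\star\y'-\hat\F\big((1+\jj\tau\hat\nu_k/d)_k\big)\Big],
\end{align}
where $0\leq s\leq2\epsilon K$. Choose the \emph{integer} vector $\hat{\mathbf n}$ that minimizes
\begin{align}\label{cvp}
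\eta^{1/2}\|\hat{\mathbf n}\|^2+\|{\mathbf v}-\hat\F(\hat{\mathbf n})\|^2 .
\end{align}
For each $\hat\nu_k\in W_1$, add the entry $\big((\hat\nu_k+2\pi\hat n_k)/d,\ \hat\x_k\big)$ to the list of estimates.

We say that a list has \emph{accuracy} $\rho$ and \emph{defect} at most $S$ if some entries can be matched to distinct sinusoids with errors $O^*(\rho)$, leaving at most $S$ unmatched entries and sinusoids in total. To \emph{prune} a list, clip its frequencies to $[0,2\pi]$ and delete entries with $\|\hat\x\|>2N^b$. Then, as long as two entries are closer than $\delta/2$, delete both. Each such pair contains an unmatched entry, so pruning does not increase the defect.

\subsection{Cyclic refinement}
This step takes a pruned list, a level $\rho$ and a refinement group. Partition $[0,2\pi]$ into \emph{cells} by a grid of step $1/N$ with a uniformly random offset. A frequency is \emph{near} a cell $I$ if it is within $\delta/5$ of the center $\omega_I$. A cell is \emph{free} if no entry is near it. Let ${\mathbf r}_I$ be the data minus the sinusoids of all entries that are not near $I$. All free cells have the same residual.

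For each comb, each cell $I$ and each $\omega\in I\cap\rho\mathbb Z$, minimize
\begin{align}\label{apes}
\rho^2\|w\|^2+\sum_{e\in\{0,1/2\}}\sum_{s=0}^L\Big\|\sum_{i=0}^Lw_i\,{\mathbf r}_I\big(d'(s+i)+e\big)-\x\exp\big(\jj\omega(d's+e)\big)\Big\|^2
\end{align}
over $\x\in\mathbb C^T$ and scalar filters $w$ with $w(d'\omega)=1$. Accept $(\omega,\x)$ if the minimum is at most $\rho^{3/2}$ and $\|\x\|\geq N^{-b}/2$.

The accepted pairs of the free cells are then thinned. Divide the circle into $7L$ equal arcs, and keep only one pair for each arc into which $d'\omega$ falls. In every cell that still has an accepted pair, the comb casts one such pair as its \emph{vote}. Each cell with more than $J/2$ votes contributes their coordinatewise median to a new list, which is pruned.

The procedure is summarized in Algorithm \ref{alg}, where $\Psi(\bm\theta)$ is the noiseless output of the whole array, viewed as a real vector.

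\begin{algorithm}[ht]
\caption{Estimation with the sparse array.}\label{alg}
1: DETECTION: In every window, solve (\ref{capon}), (\ref{amp}) and (\ref{cvp}). Prune the list.\\
2: CYCLIC REFINEMENT with group $(S_1,J_1)$ and $\rho=\eta^{1/2}$.\\
3: CYCLIC REFINEMENT with group $(S_2,J_2)$ and $\rho=\eta^{1/4}$. Call the result $\bm\theta^{(0)}$.\\
4: NEWTON REFINEMENT: $\bm\theta^{(i+1)}=\bm\theta^{(i)}+D\Psi(\bm\theta^{(i)})^\dagger\big({\mathbf Y}-\Psi(\bm\theta^{(i)})\big)$, where $\mathbf Y$ collects all data.
\end{algorithm}

The grids have $N^{O(P)}$ points, and (\ref{capon}), (\ref{amp}) and (\ref{apes}) are linear least squares problems. Problem (\ref{cvp}) is a closest vector problem in dimension at most $\ell=O(\log N)$. Its data may be rounded to precision $\eta$ without affecting the analysis. It can then be solved exactly in time $2^{O(\ell)}$ times a polynomial in the input size \cite{MV}. Hence Steps 1--3, and each iteration of Step 4, take polynomially many arithmetic operations in $N$.

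\section{Analysis of Detection}
We first show that the nodes are evenly spread in most windows. We then show that all three detection steps succeed in such a window.

\subsection{Probability of an irregular window}
\begin{lemma}\label{dens}
Let $\varphi$ be uniform on $[u,2u]$. At every point $|\nu|\leq\min\{u/2,\pi\}$, the density of $\varphi\bmod2\pi$ is at most $\frac1{2\pi}\min\{5/2,\ 1+2\pi/u\}$.
\end{lemma}
\begin{proof}
The density is $u^{-1}\#\{i:\nu+2\pi i\in[u,2u]\}$. There are at most $u/(2\pi)+1$ such integers, and each satisfies $1\leq i\leq5u/(4\pi)$.
\end{proof}

Call a window \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] The number of nodes in every arc $A\subset W_{32}$ differs from $K|A|/(2\pi)$ by at most $\ell^{0.9}$.
\item[(R2)] The nodes in $W_{32}$ are at least $h\ell^{-3}$ from each other and from the endpoints of $W_1$ and $W_{32}$.
\end{itemize}

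\begin{lemma}\label{reg}
Each window is regular with probability at least $1-\ell^{-1/2}$.
\end{lemma}
\begin{proof}
Order the frequencies. The quantity $d|\omega_k-\omega_l|$ is uniform on $[u,2u]$ with $u\geq4\pi|k-l|/q$. Let $X$ count the nodes in an arc of length $a\leq2\pi/q$ whose position is fixed relative to $\nu_0$. Since $\nu_0$ is uniform, $\E X=Ka/(2\pi)\leq\ell$. Lemma \ref{dens} gives
\[
\E X(X-1)=\sum_{k\neq l}\frac{\E(a-|\nu_k-\nu_l|_{\mathbb T})_+}{2\pi}\leq\frac{a^2}{4\pi^2}\sum_{k\neq l}\left(1+\min\left\{\frac32,\frac q{2|k-l|}\right\}\right).
\]
For each $k$, the minima sum to at most $q(3+\log\ell)$. Hence ${\rm Var}X\leq\ell(4+\log\ell)$.

Cut $W_{32}$ into $\lceil8\ell^{0.1}\rceil$ equal parts, and consider the arcs from its left end to the right end of each part. By Chebyshev's inequality, all their counts are within $\ell^{0.9}/4$ of the means, except with probability $O(\ell^{-0.7}\log\ell)$. This implies (R1) by monotonicity.

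By Lemma \ref{dens}, the expected number of pairs violating (R2) is $O(K^2q^{-1}h\ell^{-3})=O(1/\ell)$. The expected number of nodes too close to an endpoint is $O(\ell^{-2})$.
\end{proof}

\subsection{Interpolating filters}
In this subsection and in Lemma \ref{lat}, we fix $d$, $\vartheta$ and a regular window. Let $n\leq\ell+\ell^{0.9}$ be the number of nodes in $W_{32}$. The map $\nu\mapsto\zeta=e^{\jj q\nu}$ takes $W_{32}$ bijectively onto the unit circle. By (R2), the images $\zeta_k$ are more than $2\ell^{-4}$ apart. Assign these nodes, in order, cyclically to $2T$ classes, and let $i(k)$ be the class of node $k$.

\begin{lemma}\label{scalar}
There are filters $g_0$ and $g_k$, for $\nu_k\in W_{16}$, of degree less than $L_2$ and norm $\lesssim1$, such that for all $l=1,\dots,K$,
\[
g_0(\nu_l)=O^*(\eta),\qquad g_k(\nu_l)=1_{k=l}+O^*(\eta).
\]
Moreover, $\min_l|\nu-\nu_l|_{\mathbb T}\lesssim|g_0(\nu)|$ for $\nu\in W_{16}$.
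\end{lemma}
\begin{proof}
Let $\mathcal C$ be one class, or the set of all $n$ nodes. By (R1), its count in any arc of the unit circle deviates from the uniform count by $O(\ell^{0.9})$. For $|\zeta|=1$, the function $\zeta'\mapsto\log\max\{|\zeta-\zeta'|,\ell^{-4}\}$ has mean $O(\ell^{-4})$ and total variation $O(\log\ell)$. Integration by parts (Koksma's inequality) therefore gives
\[
\Big|\sum_{l\in\mathcal C}\log\max\{|\zeta-\zeta_l|,\ell^{-4}\}\Big|=O(\ell^{0.9}\log\ell).
\]
At most one $\zeta_l$ is within $\ell^{-4}$ of $\zeta$. Hence, for $k\in\mathcal C$,
\begin{align}\label{pot}
\prod_{l\in\mathcal C\setminus k}|\zeta-\zeta_l|\leq e^{\ell^{0.91}},\qquad
\prod_{l\in\mathcal C\setminus k}|\zeta_k-\zeta_l|\geq e^{-\ell^{0.91}},\qquad
\prod_{l\in\mathcal C}|\zeta-\zeta_l|\geq e^{-\ell^{0.91}}\min_{l\in\mathcal C}|\zeta-\zeta_l| .
\end{align}
With products over the nodes of $W_{32}$, take
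\[
g_0(\nu)=p_{16}(\nu)\prod_l(\zeta-\zeta_l),\qquad g_k(\nu)=\frac{p_{16}(\nu)}{p_{16}(\nu_k)}\prod_{l\neq k}\frac{\zeta-\zeta_l}{\zeta_k-\zeta_l}.
\]
Their degrees are at most $nq+\epsilon K<L_2$. The factor $p_{16}$ is at most $\eta$ outside $W_{32}$. For the last claim, note that $q|\nu-\nu_l|\leq3\pi/2$ when $\nu\in W_{16}$ and $\nu_l\in W_{32}$, so $|\nu-\nu_l|\lesssim|\zeta-\zeta_l|$.
\end{proof}

With random amplitudes, a vector filter isolates one sinusoid with about $1/(2T)$ of this degree.

\begin{lemma}\label{vector}
Under (A4), with probability at least $1-N^{-2}$ there are vector filters $\w_k$, for $\nu_k\in W_{16}$, of degree at most $L_1$ and norm $\lesssim1$, such that $\w_k(\nu_l)^{\rm T}c_l\uu_l=1_{k=l}+O^*(\eta)$ for all $l$.
\end{lemma}
\begin{proof}
Let $\mathbf G$ be the $n\times n$ matrix with one row for each node of $W_{32}$ and entries $u_{ki}\zeta_k^s$. Here $1\leq i\leq2T$, and $s\geq0$ is less than the size of class $i$. Its determinant is linear in each $\uu_k$. If each $\uu_k$ is replaced by the $i(k)$th coordinate vector, the determinant becomes, up to sign, a product of $2T$ Vandermonde determinants. By (\ref{pot}), this product has modulus at least $e^{-n\ell^{0.91}}$.

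For every ${\mathbf a}\in\mathbb C^{2T}$ and every $i$,
\begin{align}\label{neg}
\E|{\mathbf a}^{\rm T}\uu_k|^{-1/4}\leq C_T|a_i|^{-1/4}.
\end{align}
To see this, condition on everything except the phase $z$ of $u_{ki}$, which is uniform. Then $|{\mathbf a}^{\rm T}\uu_k|=|a_iu_{ki}||z-z_1||z-z_2|$ for some $z_1,z_2\in\mathbb C$. Now use the Cauchy--Schwarz inequality, $\sup_{z_1}\E|z-z_1|^{-1/2}<\infty$ and $\E|u_{ki}|^{-1/4}<\infty$.

Using (\ref{neg}) on one row at a time gives $\E|\det{\mathbf G}|^{-1/4}\leq C_T^ne^{n\ell^{0.91}/4}$. By Markov's inequality, $|\det{\mathbf G}|\geq e^{-\ell^{1.92}}$ with probability at least $1-N^{-2}$. Assume that this holds.

As long as some row is within $e^{-\ell^{0.96}}$ of the span of the other remaining rows, remove it. Let $E$ be the removed set. Rows have norm at most $\sqrt{2n}$, so
\[
e^{-\ell^{1.92}}\leq e^{-|E|\ell^{0.96}}(2n)^{n/2},\qquad\text{and hence}\qquad|E|\leq2\ell^{0.96}.
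\]
For $k\notin E$, duality gives a vector polynomial ${\mathbf v}_k(\zeta)$ with ${\mathbf v}_k(\zeta_l)^{\rm T}\uu_l=1_{k=l}$ for all $l\notin E$. Its degree is at most $n/(2T)$ and its norm is at most $e^{\ell^{0.96}}$. Multiply it by $\prod_{l\in E}(\zeta-\zeta_l)/(\zeta_k-\zeta_l)$, so that the identity holds at all $n$ nodes. For $k\in E$, put
\[
{\mathbf f}(\zeta)=\frac{\overline{\uu_k}}2\prod_{l\in E\setminus k}\frac{\zeta-\zeta_l}{\zeta_k-\zeta_l},\qquad{\mathbf v}_k={\mathbf f}-\sum_{l\notin E}\big({\mathbf f}(\zeta_l)^{\rm T}\uu_l\big){\mathbf v}_l ,
\]
which satisfies the same identity. Each product is bounded by $(2\ell^4)^{|E|}$. Thus all ${\mathbf v}_k$ have norm at most $e^{\ell^{0.97}}$ and degree at most $n/(2T)+|E|$. Take $\w_k(\nu)=p_{16}(\nu){\mathbf v}_k(e^{\jj q\nu})/(c_kp_{16}(\nu_k))$.
\end{proof}

\subsection{Resolving the aliases}
For $\z$ indexed by the nodes of $W_5$, define $\F(\z)$ as in (\ref{Fhat}), with the true nodes and amplitudes. The short tail cannot stably determine an arbitrary real vector $\z$. The next lemma shows that it does determine the central entries of an integer one.

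\begin{lemma}\label{lat}
Assume (A4), and let $P$ be large in terms of $\kappa,b,\epsilon$. With probability at least $1-N^{-2}$, every integer vector $\z$ with $\|\z\|\leq N^\kappa$ and $\|\F(\z)\|\leq\eta^{1/8}$ vanishes at all nodes of $W_1$.
\end{lemma}
\begin{proof}
Choose $0<\gamma\leq\epsilon$ with $\gamma\log(2e/\gamma)\leq10^{-5}\epsilon$, and let $n_0=\lfloor\gamma\ell\rfloor$. For a set $E$ of at most $n_0$ nodes of $W_2$ and $k\in E$, let
\[
f_{k,E}(\nu)=\prod_{l\in E\setminus k}\frac{\zeta-\zeta_l}{\zeta_k-\zeta_l}.
\]
This filter has degree at most $\epsilon K$. If $\nu_l$ is the $i$th nearest node of $E\setminus k$ to $\nu_k$ and $i\geq2\ell^{0.9}$, then (R1) gives $|\nu_k-\nu_l|\geq\pi i/(2K)$. Thus $|\zeta_k-\zeta_l|\geq i/\ell$. Using the bound $\ell^{-4}$ for smaller $i$, we obtain
\begin{align}\label{fE}
\sup|f_{k,E}|\leq\ell^{8\ell^{0.9}}\frac{(2\ell)^{n_0}}{n_0!}\leq\ell^{8\ell^{0.9}}(2e/\gamma)^{\gamma\ell}\leq\eta^{-1/32}.
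\end{align}
Fix an integer vector $\z$ with $\|\z\|\leq N^\kappa$ that is nonzero at some node of $W_1$. Let $\mathcal E$ be the set of nodes of $W_2$ at which it is nonzero.

Suppose first that $|\mathcal E|\leq n_0$. Take $k\in\mathcal E$ with $\nu_k\in W_1$, and apply $p_1f_{k,\mathcal E}$ to $\F(\z)$. The $k$th term has norm at least $N^{-b}/4$. The other terms in $W_2$ vanish, and those outside $W_2$ sum to $O^*(\eta^{31/32})$. By (\ref{fE}), this rules out $\|\F(\z)\|\leq\eta^{1/8}$.

Otherwise, fix $E\subset\mathcal E$ with $|E|=n_0$ and condition on the amplitudes outside $E$. If $\|\F(\z)\|\leq\eta^{1/8}$, then applying $f_{k,E}$ shows that each $\bm\phi_k$, $k\in E$, lies in a prescribed ball of radius $2N^b\eta^{3/32}$. By phase invariance, a ball of radius $r$ has probability $O(r)$. These $n_0$ independent events therefore have joint probability at most $\eta^{n_0/16}$. There are at most $(3N^\kappa)^\ell$ vectors $\z$. Since $\gamma$ does not depend on $P$, we have $(3N^\kappa)^\ell\eta^{n_0/16}\leq N^{-2}$ for large $P$.
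\end{proof}

\begin{theorem}\label{detect}
Under (A1)--(A4), the following holds with probability $1-o(1)$. At most $S_1$ nodes lie outside the cores of regular windows, the filters of Lemma \ref{vector} exist in every regular window, and Step 1 returns a list of accuracy $\eta^{1/2}$ and defect at most $S_1$.
\end{theorem}
\begin{proof}
By Lemma \ref{reg} and Markov's inequality, we may assume that at most a fraction $\ell^{-1/4}$ of the windows is irregular. By a union bound, we may assume the conclusions of Lemmas \ref{vector} and \ref{lat} in all regular windows. Consider one of them.

If a grid point $\nu$ is within $\eta$ of $\nu_k$, then $\w_k$ gives the value $O^*(\eta^2)$ in (\ref{capon}), so $\nu$ is accepted. Conversely, if $\nu$ is accepted, then $\|\w\|\leq\eta^{-1/2}$ and the residual in (\ref{capon}) has norm at most $\eta^{1/2}$. Applying $g_0$ to that residual gives $g_0(\nu)=O^*(\eta^{1/2})$, so $\nu$ is within $O^*(\eta^{1/2})$ of a node. By (R2), the $\hat\nu_k$ approximate distinct nodes of $W_{13}$, including all nodes of $W_{11}$. By (R1), the window is not abandoned.

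The true amplitudes give the value $O^*(\eta)$ in (\ref{amp}). Hence $\hat\x_k=O^*(1)$, and
\[
\sum_kp_5(\nu_k)(\hat\x_k-\x_k)e^{\jj s\nu_k}=O^*(\eta^{1/2}),\qquad0\leq s\leq L_2 .
\]
Applying $g_k$ gives $\hat\x_k-\x_k=O^*(\eta^{1/2})$ for $\nu_k\in W_5$.

On the tail, the $k$th sinusoid carries the factor
\[
e^{\jj\tau\omega_k}=1+\jj\tau\nu_k/d+2\pi\jj\tau n_k/d+O(\tau^2).
\]
Therefore ${\mathbf v}=\hat\F({\mathbf n})+O^*(\tau+\eta^{1/2}/\tau)$, and the true indices give the value $O^*(\eta^{1/2})$ in (\ref{cvp}). The integer vector $\z=\hat{\mathbf n}-{\mathbf n}$, extended by zeros, satisfies $\z=O^*(1)$ and $\F(\z)=O^*(\eta^{1/4})$. By Lemma \ref{lat}, it vanishes on $W_1$. In view of (R2), the window reports exactly the sinusoids of its core, with accuracy $\eta^{1/2}$.

Each regular core contains at least $\ell/32-\ell^{0.9}$ nodes, so $O(K\ell^{-0.1})$ nodes lie in other cores. The irregular windows produce at most $32K\ell^{-1/4}$ entries. The sum of these counts is at most $S_1$.
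\end{proof}

\section{Convergence}
This section shows that two cyclic refinements remove the defect, and that the Newton refinement then converges to the noise level.

\subsection{Removal of the defect}
\begin{lemma}\label{clear}
Fix $\omega_0$ and at most $S+2$ frequencies $\omega'_l$ at distance at least $\delta/5$ from it. For a comb of a group with parameter $S\in\{S_1,S_2\}$, with probability at least $1-e^{-20}$ there is a filter $g$ of degree at most $L$ such that
\[
|g|\leq1,\qquad|g(d'\omega'_l)|\leq\eta\ \text{ for all }l,\qquad|g(\nu)|\geq\frac1{2N}\ \text{ if }|\nu-d'\omega_0|_{\mathbb T}\leq\frac2L .
\]
In that case we call the comb \emph{clear}.
\end{lemma}
\begin{proof}
Put $a=120\lambda/L$, which tends to $0$ by (A1), and $\mu_l=|d'(\omega'_l-\omega_0)|_{\mathbb T}$. Lemma \ref{dens} applies with $u/2\geq\ell/L\geq2a$, so $\mu_l$ has density at most $1$ on $[0,2a]$. By a union bound and Markov's inequality, with probability $1-O(P\log^{-0.01}N)$,
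\[
\min_l\mu_l\geq4/L,\qquad\sum_{\mu_l\leq2a}\log(13a/\mu_l)\leq\log N .
\]
Let $p$ be the filter of Lemma \ref{loc} centered at $d'\omega_0$, let $q'=\lfloor1/a\rfloor$, and take
\[
g(\nu)=p(\nu)\prod_{\mu_l\leq2a}\frac{e^{\jj q'\nu}-e^{\jj q'd'\omega'_l}}2 .
\]
There are at most $\log N$ factors, so the degree is at most $L/2+q'\log N\leq L$. On the stated arc, $\mu_l/2\leq|\nu-d'\omega'_l|_{\mathbb T}\leq3a$, so the $l$th factor has modulus at least $\mu_l/(13a)$.
\end{proof}

With probability $1-O(K/N^2)$, every $\omega_k$ is at least $N^{-3}$ from the grid that defines the cells. We assume this from now on.

\begin{theorem}\label{cyclic}
Assume (A1)--(A3). Suppose that Step 2 or Step 3 receives a pruned list of accuracy $\rho$ and defect at most $S$. Then its output has accuracy $\rho^{1/2}$, and its expected defect, over the spacings of the group, is at most $Ke^{-J}\log^2N$.
\end{theorem}
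\begin{proof}
Condition on the signal, the noise, the cells and the input list. The $J$ spacings remain independent. At most one sinusoid and at most one entry are near a cell $I$. Matched pairs cancel in ${\mathbf r}_I$ up to $O^*(\rho)$, unless a member of the pair is near $I$. Thus ${\mathbf r}_I$ is the sum of the near sinusoid $k$, if there is one, at most $S+2$ terms of amplitude $\lesssim1$ that are not near $I$, and an error $O^*(\rho)$. We use Lemma \ref{clear} with these terms and $\omega_0=\omega_I$.

Consider a clear comb. Let $\omega\in[0,2\pi]$ satisfy $|d'(\omega-\omega_I)|_{\mathbb T}\leq2/L$, and suppose that (\ref{apes}), formed with ${\mathbf r}_I$, has minimum at most $\rho^{3/2}$. Then $\|w\|\leq\rho^{-1/4}$. Applying $g$ to the residual in (\ref{apes}) gives
\begin{align}\label{two}
g(d'\omega)\,\x\exp(\jj\omega e)=g(d'\omega_k)\,w(d'\omega_k)\,\x_k\exp(\jj\omega_ke)+O^*(\rho^{3/4}),\qquad e\in\{0,1/2\}.
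\end{align}
The first term on the right is absent if no sinusoid is near $I$.

If $(\omega,\x)$ is accepted, the left side of (\ref{two}) has norm at least $N^{-b-1}/4$, so a near sinusoid exists. Comparing the two values of $e$ gives $\omega-\omega_k=O^*(\rho^{3/4})$. Then $w(d'\omega_k)=1+O^*(\rho^{1/2})$, and $\x-\x_k=O^*(\rho^{1/2})$. In particular, $\omega$ and $\omega_k$ lie in the same cell.

Conversely, let $\omega_k\in I$, and let $\omega$ be a grid point within $\rho$ of it. The choice $w=g/g(d'\omega)$, $\x=\x_k$ gives the value $O^*(\rho^2)$ in (\ref{apes}). By (\ref{two}), the minimizer satisfies $\x-\x_k=O^*(\rho^{1/2})$, so it is accepted. If $I$ is free, the pairs that compete with it in the thinning use the same residual and satisfy $|d'(\omega-\omega_I)|_{\mathbb T}\leq2/L$. By the preceding paragraph, they also approximate $(\omega_k,\x_k)$ and lie in $I$.

A clear comb therefore casts an accurate vote in $I$ if $I$ contains a sinusoid, and no vote otherwise. The output in $I$ is correct unless at least $J/4$ combs are not clear. This has probability at most $2^Je^{-5J}\leq e^{-J}$. There are $O(K\ell)$ cells that contain a sinusoid or are not free.

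A free cell without a sinusoid is wrong only if some comb votes in it and at least $J/4$ other combs are not clear. Each comb votes in at most $7L$ free cells. By independence, the expected number of these wrong cells is at most $7LJe^{-J}$. Each wrong cell adds at most $2$ to the defect, and $O(K\ell+LJ)\leq K\log^2N$.
\end{proof}

\subsection{Convergence of the Newton refinement}
\begin{lemma}\label{jac}
Under (A1)--(A4), with probability $1-o(1)$ we have $\|\dot{\bm\theta}\|\lesssim\|D\Psi(\bm\theta)\dot{\bm\theta}\|$ for all $\dot{\bm\theta}$.
\end{lemma}
\begin{proof}
Let $\|\dot{\bm\theta}\|=1$ and $\mu=\|D\Psi(\bm\theta)\dot{\bm\theta}\|+\eta$. Dots denote derivatives in this direction, with all filters held fixed. A filter of norm $\lesssim1$, acting on noiseless data, has an output whose derivative is $O^*(\mu)$.

In a regular window, let $\nu_k\in W_{16}$. The outputs of $g_k\w_k$ on the noiseless $\tilde\y$ at $s=0,1$ are
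\[
\sum_l\psi_le^{\jj s\nu_l},\qquad\psi_l=g_k(\nu_l)\cdot\w_k(\nu_l)^{\rm T}c_l\uu_l .
\]
For $l\neq k$ both factors of $\psi_l$ are $O^*(\eta)$, so $\psi_l$ and $\dot\psi_l$ are $O^*(\eta)$. Hence $\dot\psi_k$ and $\dot\psi_k+\jj d\dot\omega_k\psi_k$ are both $O^*(\mu)$. Since $\psi_k=1+O^*(\eta)$, we get $\dot\omega_k=O^*(\mu)$.

For $\nu_k\in W_1$, next apply $p_1g_k$ to the noiseless $\y$. Outside $W_2$ both factors of this filter are $O^*(\eta)$ at the nodes. Inside $W_2$ the $\dot\omega_l$ are already $O^*(\mu)$. Hence $\dot\x_k=O^*(\mu)$.

By Theorem \ref{detect}, this leaves a set $\mathcal B$ of at most $S_1$ sinusoids, which depends only on $d$ and $\vartheta$. For $k\in\mathcal B$, use Lemma \ref{clear} with $\omega_0=\omega_k$ and the other frequencies of $\mathcal B$. If a comb of the first group is clear, apply $g^2$ at both offsets. With $\bm\psi=g(d'\omega_k)^2\x_k$, we find that $\dot{\bm\psi}$ and $\dot{\bm\psi}+\frac\jj2\dot\omega_k\bm\psi$ are $O^*(\mu)$. Thus $\dot\omega_k$ and $\dot\x_k$ are $O^*(\mu)$.

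The expected number of $k\in\mathcal B$ without a clear comb is at most $Ke^{-20J_1}=o(S_2)$. Repeating the argument on them with the second group leaves none, with probability $1-o(1)$. None of these events depends on $\dot{\bm\theta}$. We conclude that $1\lesssim\mu$, and the term $\eta$ is absorbed for large $P$.
\end{proof}

\begin{theorem}\label{main}
Fix $T\geq1$, $b\geq1$ and $\epsilon>0$. There are constants $\kappa=\kappa(b)$ and $C=C(T,b,\epsilon)\geq\kappa+2$ with the following property. For large $N$ there is a randomized nonadaptive array of at most
\[
(1+\epsilon)K\left(1+\frac1{2T}\right)
\]
sensors in $[0,N]$ such that, under (A1)--(A4) and with probability $1-o(1)$, Algorithm \ref{alg} returns exactly $K$ sinusoids and, after relabeling,
\begin{align}\label{err}
\|\bm\theta^{(i)}-\bm\theta\|\leq N^\kappa\sigma+2^{-i}\qquad\text{for all }i\geq0 .
\end{align}
Computing $\bm\theta^{(i)}$ takes at most $(i+1)N^C$ operations. The term $o(1)$ is uniform over the admissible $K$, $\omega_k$ and $c_k$.
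\end{theorem}
\begin{proof}
Run the construction with $\min\{\epsilon/8,1/10\}$ in place of $\epsilon$. The sensor count follows from (\ref{size}), and the operation count from Section III.

By Theorem \ref{detect}, Step 1 gives defect at most $S_1$. By Theorem \ref{cyclic}, Step 2 gives expected defect at most $K/\log^3N$, and hence defect at most $S_2$ with probability $1-o(1)$. Step 3 then gives expected defect at most $1/N$. So with probability $1-o(1)$ the final list has defect $0$, and $\bm\theta^{(0)}-\bm\theta=O^*(\eta^{1/8})$.

The second derivatives of $\Psi$ are $\lesssim1$ in the unit ball around $\bm\theta$. Put $e_i=\|\bm\theta^{(i)}-\bm\theta\|$. By Lemma \ref{jac} and Taylor's theorem, there is $\kappa'=\kappa'(b)$ such that $e_i\leq N^{-\kappa'}/2$ implies
\[
e_{i+1}\leq N^{\kappa'}(e_i^2+\sigma)\leq e_i/2+N^{\kappa'}\sigma .
\]
For large $P$, the condition holds at $i=0$ and is preserved, because $\sigma\leq\eta$. This proves (\ref{err}) with $\kappa=\kappa'+1$.
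\end{proof}

Assumption (A4) entered only through Lemmas \ref{vector} and \ref{lat}. Both can be bypassed with more sensors.

\begin{theorem}\label{det}
Under (A1)--(A3), for arbitrary fixed $\bm\phi_k$, the conclusion of Theorem \ref{main} holds for an array of at most $(3+\epsilon)K$ sensors and a modified detection step.
\end{theorem}
\begin{proof}
Take $L_1=L_2$. Then $\w_k=g_k\overline{\uu_k}/(2c_k)$ has the properties stated in Lemma \ref{vector}. Take $\tau=1/2$ and a tail of $L_2+\lceil\epsilon K\rceil+1$ sensors. The tail has the same nodes as the main comb, with amplitudes
\[
\x'_k=\x_ke^{\jj m\nu_k}e^{\jj\omega_k/2}.
\]
In a regular window, (\ref{amp}) applied to the tail gives $\x'_k$ up to $O^*(\eta^{1/2})$. The identity $e^{\jj\omega_k/2}=e^{-\jj m\nu_k}\x_k^{\rm H}\x'_k/\|\x_k\|^2$ then gives $\omega_k$ to the same accuracy, and replaces (\ref{cvp}). The remaining arguments are unchanged. The array has at most $(3+8\epsilon)K$ sensors, all in $[0,N]$, and we rescale $\epsilon$.
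\end{proof}

\begin{remark}
These results are asymptotic. The constants are far too large for the algorithm to be used as stated. The sensor positions are real numbers and must be accurate to an inverse power of $N$, so the theorems do not cover subsets of a half-wavelength grid. The guarantee holds for each fixed frequency set, and not simultaneously for all of them.
\end{remark}

\section{Conclusion}
With random amplitude directions, logarithmic separation and polynomial SNR, the counting bound is asymptotically the exact number of sensors needed for stable and efficient line spectrum estimation. This holds for worst-case frequencies and for every aperture with $\log^3N\leq K$. The aliases created by a long sparse array are discrete unknowns, and an arbitrarily small fraction of extra sensors determines them. It remains open whether the same count can be reached with integer positions, with a separation of $O(1)$ bins, or, for one snapshot, with deterministic amplitudes.

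\section{APPENDIX: Estimation theoretic bounds}
The following two standard arguments are included to show in what sense Theorem \ref{main} is sharp.

\begin{theorem}\label{lower}
Consider any randomized nonadaptive array of $M$ sensors and any estimator. Let $n=\lfloor N/(C\log N)\rfloor>K$. Suppose that the estimator succeeds with probability at least $1/2$ for every signal model satisfying (A1), (A2) and (A4).
\begin{itemize}
\item[(a)] If success means exact recovery from noiseless data, then $M\geq K(1+1/(2T))$.
\item[(b)] If success means locating every frequency to less than half the required separation, in white Gaussian noise of variance $\sigma^2$, then
\[
1+\frac K{T\sigma^2}\geq\frac12\left(\frac nK\right)^{K/(2MT)} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) Give the ordered frequencies and the $c_k$ a density on an open admissible set. Then $\bm\theta$ has a density. By Fubini's theorem, some fixed array and estimator succeed on a set of positive measure, and $\Psi$ is injective on that set. Since $\Psi$ is real analytic, it has constant rank off a closed null set. If $2MT<K(2T+1)$, it is locally, in smooth coordinates, a projection with fibers of positive dimension. A measurable set that meets each fiber at most once is null, which is a contradiction.

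(b) Let all $c_k=1$, and choose the frequencies as a uniformly random $K$-subset of $n$ equispaced admissible ones. By Fano's inequality, the data carry at least $\frac12K\log(n/K)-\log2$ nats about this subset. Each of the $MT$ noiseless observations has variance $K/T$. Hence the data carry at most $MT\log(1+K/(T\sigma^2))$ nats.
\end{proof}

In (b), $K/(T\sigma^2)$ is the SNR per observation for unit $c_k$. When $M=O(K)$ and $K\leq N^{1-\Omega(1)}$, it must be at least $N^{\Omega(1)}$.

\end{document}
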